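# A CENTRAL LIMIT THEOREM FOR kNN MUTUAL INFORMATION ESTIMATORS UNDER LOGARITHMIC MOMENTS ALONE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Existing variance formulas and central limit theorems for kNN estimators of mutual information with growing $k$ assume a smooth density. We prove them for every density with two finite logarithmic moments. The estimators average over $N$ points, estimate the density from $M$ points, and weight the neighbor ranks comparable to $k$, where $k\to\infty$ and $k/M\to0$. Let $\Omega$ be $\sqrt k$ times the largest absolute weight in a window of ranks of length $\sqrt k$. If $N\Omega^2=O(M)$, the estimator, centered at its mean, is asymptotically normal with the variance of an oracle that knows the density. For nonnegative weights this condition is also necessary: when it fails, there is a bounded density on the cube for which the error is not tight at scale $N^{-1/2}$ under any centering. For the classical plug-in estimator the condition reads $Nk=O(M)$. Spreading the weight over order $\sqrt k$ well separated ranks relaxes it to $N=O(M)$.

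***Index Terms***— mutual information, kNN estimators, central limit theorem, data splitting, nonsmooth densities

## 1. INTRODUCTION

Mutual information (MI) is a standard criterion for aligning images [1]. Comparing two alignments requires the sampling distribution of its estimate. Feature densities can have jumps, singularities, holes and heavy tails, so it is useful to know when this distribution can be predicted without regularity assumptions.

Sricharan, Raich and Hero [2] studied a $k$ nearest neighbor (kNN) plug-in estimator which splits the data into $M$ reference points and $N$ evaluation points. For twice continuously differentiable densities bounded away from zero, they stated a bias expansion, the variance formula $c_v/N+o(1/N+1/M)$, and a central limit theorem (CLT) about the mean. Related results for smooth densities bounded below appear in [3, 4].

Later work has mostly concerned the leave-one-out entropy estimator of [5]. For $k=1$, a CLT is known for almost everywhere continuous densities bounded above and below on a regular support [6], and for bounded continuous densities under further integrability conditions [7]. For growing $k$, the closest result is due to Berrett, Samworth and Yuan [8, Lemma 7]. They obtain the oracle variance from $n$ observations in $\mathbb R^d$ when the density is bounded, has a moment of order greater than $d$, and satisfies a relative Hölder condition. Their $k$ lies between $\log^5n$ and a power of $n$ below $n^{2/5}$. With more smoothness they prove efficiency, and [9] relaxes the smoothness to an integrated form. Without smoothness, the known results include consistency [10] and a normal approximation bound which takes the variance as an input [11].

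We remove continuity, both bounds on the density, and all conditions on the shape of the support from the variance formula and the CLT. Only two logarithmic moments remain, and $k$ may diverge at any sublinear rate. The price is a condition on the tuning parameters, which we show to be necessary for nonnegative weights. As in [2], the CLT concerns a fixed density and is centered at the mean. The bias tends to zero, but we claim no rate for it.

Section 2 defines the estimators and Section 3 states their properties. Section 4 draws the consequences for tuning. Section 5 contains the proofs and Section 6 concludes.

## 2. WEIGHTED kNN PLUG-IN ESTIMATORS

Let $Z=(X,Y)\in\mathbb R^d$ have density $f$ with marginals $f_X,f_Y$, and let $Z_1,Z_2,\dots$ be independent copies of $Z$. Put
$$\iota(x,y)=\log\frac{f(x,y)}{f_X(x)f_Y(y)},\qquad I=\mathbb E\,\iota(Z),\qquad c_v=\operatorname{Var}\iota(Z).$$

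Write $B(x,s)$ for a closed Euclidean ball and $v(s)$ for its volume. For a set $S$ of $m$ points, let $V_j(x,S)$ be the volume of the smallest ball centered at $x$ that contains $j$ of them. We estimate the negative log density at $x$ by the score
$$\xi(x,S)=\sum_jw_j\log\frac{mV_j(x,S)}{j}.\tag{1}$$
The weights may depend on the sample size. For fixed $\delta\in(0,1)$ and $K<\infty$ they satisfy
$$\sum_jw_j=1,\qquad\sum_j|w_j|\le K,\qquad w_j=0\ \text{ unless }\ \delta k\le j\le k.\tag{2}$$

The joint entropy is estimated by $\hat H(Z)=N^{-1}\sum_{i=1}^N\xi(Z_i,S_i)$, in one of two designs.

- *Split:* $S_i=\{Z_{N+1},\dots,Z_{N+M}\}$ and $m=M$.
- *Leave-one-out:* $N=M$, $S_i=\{Z_1,\dots,Z_M\}\setminus\{Z_i\}$ and $m=M-1$.

Applying the same formula to the marginal samples gives
$$\hat I=\hat H(X)+\hat H(Y)-\hat H(Z).$$
Replacing the denominator $j$ in (1) by $j-1$, or by $e^{\psi(j)}$ with $\psi$ the digamma function, adds a deterministic term of order $1/k$. This affects none of our theorems. With $w_k=1$, the two designs therefore give the estimators of [2] and [5].

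The concentration of the weights is measured by
$$\Omega=\sqrt k\,\max_a\sum_{a\le j\le a+\sqrt k}|w_j|.$$
A single rank has $\Omega=\sqrt k$, while equal weights on $(k/2,k]$ have $\Omega\le4$. Covering an interval by windows shows that $\Omega\ge1/2$ and
$$\sum_{a\le j\le a+\ell}|w_j|\le\Big(1+\frac{\ell}{\sqrt k}\Big)\frac{\Omega}{\sqrt k}.\tag{3}$$

Throughout, $N$, $k$ and $w$ are functions of $M$, condition (2) holds, and
$$M\to\infty,\qquad N\to\infty,\qquad k\to\infty,\qquad k/M\to0.$$

## 3. PROPERTIES OF THE ESTIMATORS

Our assumption on the density is
$$\mathbb E\log^2(1+|Z|)<\infty,\qquad\mathbb E\log_+^2f(Z)<\infty.\tag{4}$$

For comparison with [2] we also consider a smaller class. Call a density *regular* if it is continuous almost everywhere, vanishes off a compact set, and lies between two positive constants on that set. We also require every point of the set to be the apex of a truncated cone, of fixed angle and height, contained in the set.

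Theorems 3.1–3.3 hold in both designs.

### 3.1. Variance

**Theorem 3.1.** *Assume (4). Then $c_v<\infty$, $\mathbb E\hat I\to I$, and*
$$\hat I-\mathbb E\hat I=\frac1N\sum_{i=1}^N\big(\iota(Z_i)-I\big)+R,\qquad\mathbb ER^2=o\Big(\frac1N+\frac{\Omega^2}M\Big).\tag{5}$$
*Consequently,*
$$\operatorname{Var}\hat I=\frac{c_v}N+o\Big(\frac1N+\frac{\Omega^2}M\Big).$$
*If $f,f_X,f_Y$ are regular, $\Omega$ can be replaced by $1$. The same statements hold for $\hat H(Z)$, with $-\log f$ in place of $\iota$.*

### 3.2. Central limit theorem

Let $\hat c_v$ be the empirical variance of the $N$ terms whose average is $\hat I$.

**Theorem 3.2.** *Assume (4) and $N\Omega^2=O(M)$. Then*
$$N\operatorname{Var}\hat I\to c_v,\qquad\sqrt N(\hat I-\mathbb E\hat I)\xrightarrow{d}\mathcal N(0,c_v),\qquad\hat c_v\xrightarrow{P}c_v.$$
*If $f,f_X,f_Y$ are regular, $N=O(M)$ suffices.*

### 3.3. Necessity of the conditions

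**Theorem 3.3.** *Suppose that the weights are nonnegative and $N\Omega^2/M$ is unbounded. Then there is a density on $[0,1]^d$, taking only three values, such that $\sqrt N(\hat I-a_M)$ is not tight for any constants $a_M$.*

Thus, for nonnegative weights, the CLT holds for all densities satisfying (4) **if and only if** $N\Omega^2=O(M)$.

**Theorem 3.4.** *In the split design, $\liminf N\operatorname{Var}\hat H(Z)<\infty$ implies (4).*

Theorem 3.4 concerns entropy. We do not claim that (4) is necessary for MI, where the three entropy terms can partly cancel.

## 4. CHOICE OF PARAMETERS

### 4.1. Partition of the sample

For the estimator of [2], the CLT holds for all densities satisfying (4) exactly when $Nk=O(M)$. The tuning recommended there is
$$k\asymp M^{2/(2+d)},\qquad N\asymp M^{(6+d)/(4+2d)}.$$
It gives $Nk\asymp M^{(10+d)/(4+2d)}$, and so meets the condition exactly when $d\ge6$. The leave-one-out estimator with a single diverging rank never meets it.

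### 4.2. Choice of weights

To take $N$ of order $M$ in the general part of Theorem 3.2, we need $\Omega=O(1)$. Since $|w_j|\le\Omega/\sqrt k$, this requires at least order $\sqrt k$ ranks. That many suffice: take equal weights on the perfect squares in $[k/2,k]$.

### 4.3. Discussion

1. **Bias correction**: The bias-cancelling weights of [8] with parameter $k'$ are bounded and supported on the ranks $\lfloor ik'/d\rfloor$, $1\le i\le d$. Averaging them over $k'\in(k/2,k]$ gives $|w_j|=O(1/k)$, so $\Omega=O(1)$. The efficiency result [8, Theorem 1] is an $L^2$ statement, uniform over a range of $k'$. If $(k/2,k]$ lies in that range, the averaged entropy estimator remains efficient on their smooth class. It also satisfies the CLT about its mean under (4) alone.

2. **Comparing alignments**: Suppose each observation supplies features for finitely many candidate alignments, each satisfying (4), and $N\Omega^2=O(M)$. By (5), the centered MI estimates are jointly asymptotically normal. Their limiting covariance is that of the corresponding variables $\iota(Z)$.

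## 5. PROOFS

We separate the volume of a neighbor ball into its probability content and a local density average, as in [10, 12]. The first factor has a universal law. The logarithm of the second can jump as the ball grows, but its total variation over the relevant scales is small at almost every point. Spreading the weights converts this small variation into a small fluctuation of the score.

In Sections 5.1–5.3, $\mu$ is a law with density $g$ on $\mathbb R^p$, and $S$ is a sample of size $m$ from $\mu$. The norm $\|\cdot\|_\alpha$ refers to the randomness of $S$, with $x$ fixed.

### 5.1. Local density averages

For $0<u<1$ define
$$r_x(u)=\inf\{s:\mu(B(x,s))\ge u\},\qquad B_x(u)=B(x,r_x(u)),$$
$$h_x(u)=\log\frac{v(r_x(u))}u,\qquad\Lambda(x)=1+\sup_{0<u<1}(1-u)^{1/2}|h_x(u)|.$$
Then $\mu(B_x(u))=u$, and $r_x(u)$ is 1-Lipschitz in $x$. Set $B_x(u)=\mathbb R^p$ for $u\ge1$.

Let $U_j$ be the $\mu$-measure of the $j$th neighbor ball of $x$. The $U_j$ are uniform order statistics, and almost surely
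$$\log V_j(x,S)=\log U_j+h_x(U_j).\tag{6}$$
Since $h_x$ is a difference of two increasing functions, its total variation satisfies
$$\operatorname{TV}(h_x;[a,b])\le2\log(b/a)+2\Lambda(x)(1-b)^{-1/2}.\tag{7}$$
Call $x$ *good* if it is a Lebesgue point of $g$ with $0<g(x)<\infty$. Then $\mu$-almost every point is good.

**Lemma 5.1.** *(a) If $\mu$ satisfies the first condition in (4), then at every good $x$ we have $\Lambda(x)<\infty$. Moreover, as $u\to0$,*
$$h_x(u)\to-\log g(x),\qquad\operatorname{TV}(h_x;[u,bu])\to0\quad\text{for each fixed }b>1.$$
*(b) If $g$ satisfies both conditions in (4), then $\Lambda\in L^2(\mu)$.*

*(c) If $f$ satisfies (4), so do $f_X$ and $f_Y$.*

*Proof.* We have $r_x(u)\le|x|+r_0(u)$, and Markov's inequality gives $(1-u)\log^2(1+r_0(u))\le C$. Hence, for $u\ge1/2$,
$$h_x(1/2)-\log2\le h_x(u)\le p\log(1+|x|)+C(1-u)^{-1/2}.$$
In bounding $\Lambda$ it therefore suffices to consider $u\le1/2$.

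(a) Let $F(t)$ be the measure of the ball of volume $t$ about $x$. The function $F$ is absolutely continuous, and $F'$ is the spherical mean of $g$. At a good point,
$$\int_0^t|F'(t')-g(x)|\,dt'=o(t).$$
Thus $t(u):=v(r_x(u))\sim u/g(x)$, which gives the limit of $h_x$ and the finiteness of $\Lambda(x)$. Also, $h_x$ is the composition of $\log(t/F(t))$ with the increasing map $t(u)$. Therefore
$$\operatorname{TV}(h_x;[u,bu])\le\int_{t(u)}^{t(bu)}\frac{|F(t)/t-F'(t)|}{F(t)}\,dt\le\frac{o(t(bu))}{u}=o(1).$$

(b) Let $g^*$ be the Hardy–Littlewood maximal function, so that $-h_x\le\log g^*(x)$. Its weak type inequality gives
$$\mu\{g^*>e^t\}\le\mu\{g>e^{t/2}\}+Ce^{-t/2}.$$
For the other sign, let $\rho\ge r_0(1/2)$. Suppose $|x|\le\rho$ and $h_x(u)>t$ for some $u\le1/2$. Then $x$ is the center of a ball inside $B(0,3\rho)$ whose measure is less than $e^{-t}$ times its volume. By the Besicovitch covering theorem, such points have measure at most $C\rho^pe^{-t}$. Taking $\rho=e^{t/(2p)}$ gives, for large $t$,
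$$\mu\Big\{\sup_{u\le1/2}h_x(u)>t\Big\}\le\mu\{|x|>e^{t/(2p)}\}+Ce^{-t/2}.$$
Both tail bounds are integrable against $t\,dt$.

(c) The set $\{f_X>e^t\}$ has volume at most $e^{-t}$. Hence, for $t>0$,
$$P(f_X(X)>e^t)\le P(f(Z)>e^{t/2})+P(|Y|>e^{t/(4d)})+Ce^{-t/4}.$$
Integrate against $t\,dt$, and argue likewise for $Y$. The first condition in (4) passes to the marginals directly. ∎

### 5.2. Fluctuations of one score

Let $n_j(x)$ count the points of $S$ in $B_x(j/m)$, and put $D=\max_{j\le k+1}|mU_j-j|$. The next lemma collects standard facts. Its last assertion is a Bahadur representation, which we prove by the argument of Ghosh [13].

**Lemma 5.2.** *For each fixed $\alpha\ge1$, uniformly in $\delta k\le j\le k+1$,*
$$\|D\|_\alpha=O(\sqrt k),\qquad\Big\|\log\frac{mU_j}j\Big\|_\alpha=O(k^{-1/2}),\qquad\|(1-U_{k+1})^{-1}\|_\alpha=O(1),$$
$$\Big\|\log\frac{mU_j}j+\frac{n_j(x)-j}j\Big\|_\alpha=o(k^{-1/2}).$$
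*None of these norms depends on $x$ or $\mu$.*

*Proof.* Represent $U_j$ as $\Gamma_j/\Gamma_{m+1}$, where the $\Gamma_j$ are partial sums of standard exponentials. The first three bounds follow from gamma moments and Doob's inequality.

For the last, take any sequence of ranks $j$ in the range. Put $a_j=(mU_j-j)/\sqrt j$ and $b_j=(j-n_j)/\sqrt j$. For fixed $s$, the number of the $U_i$ below $(j+s\sqrt j)/m$ is $n_j+s\sqrt j+O_P(j^{1/4})$. Hence
$$\{a_j\le s\}=\{b_j\le s+o_P(1)\}.$$
Both sequences are tight, so a finite grid of values of $s$ shows that $a_j-b_j\to0$ in probability. Thus $\sqrt j\log(mU_j/j)-b_j\to0$ in probability. This difference is bounded in every $L^\alpha$, so it converges to zero in every $L^\alpha$. ∎

Let $J_j$ be the smallest interval containing $j/m$, $U_j$ and $U_{j+1}$. Define
$$\Theta_x=\sum_j|w_j|\operatorname{TV}(h_x;J_j).$$

**Lemma 5.3.** *If $g$ satisfies (4), then $k\int\|\Theta_x\|_4^2\,\mu(dx)=o(\Omega^2)$. If $g$ is regular, the left side is $o(1)$.*

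*Proof.* Let $J$ be the smallest interval containing all $J_j$ with $\delta k\le j\le k$. A point $u$ belongs to $J_j$ only if $|j-mu|\le D+1$. Additivity of variation and (3) give
$$\frac{\sqrt k}{\Omega}\,\Theta_x\le\Big(1+\frac{2D+2}{\sqrt k}\Big)\operatorname{TV}(h_x;J).\tag{8}$$
The first factor on the right is bounded in every $L^\alpha$. By (7) and Lemma 5.2, the second has $L^\alpha$ norm at most $C_\alpha\Lambda(x)$.

With probability tending to one, $J\subset[\delta k/(2m),2k/m]$. By Lemma 5.1(a), the second factor therefore tends to zero in probability at each good $x$. It follows that the $L^4$ norm of (8) tends to zero and is at most $C\Lambda(x)$. Dominated convergence proves the first claim.

Now let $g$ be regular. The cone condition bounds $F'(t)$ above and away from zero for small $t$, uniformly over the support. So $h_x$ is locally absolutely continuous for small $u$, and
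$$uh_x'(u)=\frac{F(t)}{tF'(t)}-1,\qquad t=t(u),$$
is uniformly bounded. It tends to zero with $u$ at good continuity points of $g$. Thus
$$e_m(x)=\operatorname*{ess\,sup}_{u\le\sqrt{k/m}}|uh_x'(u)|$$
tends to zero boundedly, $\mu$-almost everywhere.

On $\{U_{k+1}\le\sqrt{k/m}\}$, the variation over $J_j$ is at most $e_m(x)$ times the logarithmic length of $J_j$. That length has $L^4$ norm $O(k^{-1/2})$. For large $m$ the complementary event implies $D\ge k$, so its probability is $O(k^{-8})$. Since $\|\Theta_x\|_8\le C\Lambda(x)$, we obtain
$$\|\Theta_x\|_4\le Ce_m(x)k^{-1/2}+C\Lambda(x)k^{-1}.$$
The second claim follows. ∎

### 5.3. Averaging over the evaluation point

We use the following form of Stone's cone lemma [14, Lemma 11.1]. There is $\gamma=\gamma(p)\ge1$ such that $\mu\{x:\mu(B(x,|x-z|))\le a\}\le\gamma a$ for all $z$ and $a>0$. In particular,
$$T_a(z):=\frac1a\,\mu\{x:z\in B_x(a)\}\le\gamma.\tag{9}$$
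The set in (9) is a deterministic counterpart of the catchment areas studied in [15].

**Lemma 5.4.** *As $a\to0$, $T_a\to1$ in $L^2(\mu)$.*

*Proof.* Fix a good $z$ and $\varepsilon\in(0,1)$. Define $s$ by $g(z)v(s)=a$. Uniformly for $|x-z|\le2s$,
$$\mu(B(x,(1\pm\varepsilon)s))=(1\pm\varepsilon)^pa+o(a).$$
For small $a$, these points therefore satisfy $(1-\varepsilon)s\le r_x(a)\le(1+\varepsilon)s$. If $|x-z|>2s$, the Lipschitz property gives
$$r_x(a)\le(1+\varepsilon)s+|x-z|-2s<|x-z|.$$
So the set in (9) lies between the balls $B(z,(1\pm\varepsilon)s)$. Hence $T_a(z)\to1$, and (9) allows dominated convergence. ∎

The next inequality exploits bounded overlap, in the spirit of the read-$k$ inequalities of [16].

**Lemma 5.5.** *Let $\eta_x$ be a measurable function of $x$ and of $V_j(x,S),n_j(x)$, $j\le k$, with $\int\|\eta_x\|_4^2\,\mu(dx)<\infty$. Then*
$$\operatorname{Var}\int\eta_x\,\mu(dx)\le\frac{Ck}m\int\|\eta_x\|_4^2\,\mu(dx).$$

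*Proof.* Suppose first that $\zeta_x$ depends only on the sample points in $B_x(a)$. We claim that
$$\operatorname{Var}\int\zeta_x\,\mu(dx)\le2\gamma a\int\operatorname{Var}\zeta_x\,\mu(dx).\tag{10}$$
For $a\ge1/2$ this follows from Cauchy–Schwarz.

For $a<1/2$, reveal the sample one point at a time. Given the first $i-1$ points, the $i$th martingale difference of $\zeta_x$ is a function $\phi_x$ of the $i$th point. This function is constant off $B_x(a)$. Subtract that constant to get a function $\chi_x$ supported in $B_x(a)$. Since $(\int\chi_x\,d\mu)^2\le a\int\chi_x^2\,d\mu$, we have $\int\chi_x^2\,d\mu\le2\operatorname{Var}_\mu\phi_x$. By Cauchy–Schwarz and (9),
$$\operatorname{Var}_\mu\int\phi_x\,\mu(dx)\le\int\Big(\int\chi_x(z)\,\mu(dx)\Big)^2\mu(dz)\le2\gamma a\int\operatorname{Var}_\mu\phi_x\,\mu(dx).$$
Taking expectations and summing over $i$ proves (10).

Now put $a_l=2^lk/m$ for $l\ge0$. Let $E_l(x)$ be the event that $l$ is the least index for which $B_x(a_l)$ contains at least $k$ points. Then $\eta_x1_{E_l(x)}$ depends only on the points in $B_x(a_l)$. The fourth moment of $mU_k/k$ is bounded, so $P(E_l(x))\le C2^{-4l}$ and
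$$\mathbb E\,\eta_x^21_{E_l(x)}\le C2^{-2l}\|\eta_x\|_4^2.$$
Apply (10) for each $l$ and add the standard deviations. The resulting series $\sum_l2^{-l/2}$ converges. ∎

### 5.4. Proofs of Theorems 3.1 and 3.2

By Lemma 5.1(c), it suffices to prove the expansion for one entropy estimate and then add the three expansions. Denote its observations by $Z_i$, its law by $\mu$ and its density by $g$.

*Step 1: convergence of the score.* By (6) and Lemmas 5.1–5.2, at every good $x$,
$$\xi(x,S)\xrightarrow{P}-\log g(x),\qquad\|\xi(x,S)\|_4\le C\Lambda(x).\tag{11}$$
Also $|\log g|\le\Lambda$ at good points. Thus $\log g\in L^2(\mu)$, and dominated convergence gives
$$\epsilon_m:=\int\|\xi(x,S)+\log g(x)\|_2^2\,\mu(dx)\to0.\tag{12}$$
In particular, the bias tends to zero.

*Step 2: the effect of the reference sample.* Let $G(S)=\int\xi(x,S)\,\mu(dx)$. Define $\eta_x$ by
$$\xi(x,S)=\sum_jw_jh_x(j/m)-\sum_jw_j\frac{n_j(x)-j}j+\eta_x.$$
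The first sum is deterministic. For the second,
$$\int\frac{n_j(x)}j\,\mu(dx)=\frac1m\sum_{z\in S}T_{j/m}(z).$$
By Lemma 5.4 this has variance $o(1/m)$, uniformly in $j\le k$.

For the last term, (6) and Lemma 5.2 give $\|\eta_x\|_4\le o(k^{-1/2})+\|\Theta_x\|_4$, where the first term does not depend on $x$. Lemmas 5.3 and 5.5 now yield
$$\operatorname{Var}G(S)=o(\Omega^2/m).\tag{13}$$

*Step 3: the remainder.* Let $\mathbb E_i$ integrate over $Z_i$ alone. The operators $\Pi_i=1-\mathbb E_i$ are commuting orthogonal projections. Write $\xi_i=\xi(Z_i,S_i)$ and $b_i=\Pi_i(\xi_i+\log g(Z_i))$. The remainder in the entropy version of (5) is
$$R=\frac1N\sum_{i=1}^Nb_i+\frac1N\sum_{i=1}^N\big(G(S_i)-\mathbb EG(S_i)\big).$$
The second average has second moment at most $\operatorname{Var}G(S)$. Also $\mathbb Eb_i^2\le\epsilon_m$. In the split design the $b_i$ are orthogonal, so (12) and (13) prove (5).

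In the leave-one-out design we use a covariance argument familiar from cross-validation. Let $\xi_1'$ be $\xi_1$ computed without $Z_2$, with the factor $m$ in (1) unchanged. By symmetry,
$$|\mathbb Eb_1b_2|=|\mathbb E(\Pi_2b_1)(\Pi_1b_2)|\le\mathbb E(\Pi_2\xi_1)^2\le\mathbb E(\xi_1-\xi_1')^2.$$
The last difference vanishes unless $Z_2$ is one of the $k$ nearest neighbors of $Z_1$. That event has probability $k/m$ and is independent of $Z_1$ and the ordered distances. On it,
$$|\xi_1-\xi_1'|\le\sum_j|w_j|\log\frac{V_{j+1}}{V_j}\le\sum_j|w_j|\log\frac{U_{j+1}}{U_j}+\Theta_{Z_1}.$$
Each $j\log(U_{j+1}/U_j)$ is standard exponential. Lemma 5.3 therefore gives
$$|\mathbb Eb_1b_2|\le\frac km\Big(O(k^{-2})+o(\Omega^2/k)\Big)=o(\Omega^2/m),$$
and (5) follows again.

For regular densities, use the second part of Lemma 5.3 throughout. The variance formula follows from (5) by Cauchy–Schwarz. This proves Theorem 3.1.

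Under the hypotheses of Theorem 3.2, $N\,\mathbb ER^2\to0$. The classical CLT applied to (5) gives the first two assertions. By (12), the terms averaged in $\hat I$ differ from the $\iota(Z_i)$ by $o(1)$ in mean square. The law of large numbers then gives $\hat c_v\to c_v$ in probability. ∎

### 5.5. Proof of Theorem 3.3

We construct isolated clusters whose expected sample counts match the heaviest window of ranks. A perturbation too small to be reliably detected then moves the estimate by much more than $N^{-1/2}$. In this subsection, $c,C>0$ depend only on $d$ and $\delta$, and $|\cdot|$ applied to a set denotes its volume.

*Step 1: the density.* Fix $A>3$, to be chosen in Step 6. Let $Q=[1/5,2/5]^d$ and $Q'=[3/5,4/5]^d$. Take disjoint cubes $Q_1,Q_2,\dots\subset Q$. To each $l$ attach a large sample size $M=M_l$, with its corresponding $N$, $k$ and $w$.

Choose an integer $\lambda\in[\delta k,k]$ such that the ranks in $[\lambda,\lambda+\sqrt k]$ carry weight $\Omega/\sqrt k$. In $Q_l$ place an even number $L$ of disjoint balls of volume $\lambda/M$, covering at least a fraction $c$ of $Q_l$. Write their radius as $A\varrho$, and call the concentric balls of radius $\varrho$ *cores*.

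Having done this for every $l$, let $f=A^d$ on the cores, $f=0$ on the rest of the balls, and $f=1$ elsewhere in $[0,1]^d$. This is a density. Denote its law by $\mu$.

Let $W$ be the union of the cores in $Q_l$, and put $\beta=|W||Q'|$. We have $\beta\ge cA^{-d}|Q_l|$ however large $M_l$ is. We can therefore choose increasing $M_l$ so that
$$\beta^2N\Omega^2/M\to\infty,\qquad\beta M/k\to\infty.\tag{14}$$
All limits below are as $l\to\infty$, and "core" means a core in $Q_l$.

*Step 2: two perturbed samples.* Group the $M$ reference points into pairs, leaving one aside if $M$ is odd. Mark each pair independently with probability $\pi=\sqrt{\beta/M}$. For each marked pair, independently draw $(x,y)$ uniformly from $W$ and $(x',y')$ uniformly from $Q'$. Replace the pair

- by $(x,y),(x',y')$ in sample 1;
- by $(x,y'),(x',y)$ in sample 2.

In the split design, both samples use the same evaluation points. Denote the resulting estimates by $\hat I_1,\hat I_2$.

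Each replacement pair has density at most $1/\beta$ with respect to $\mu\otimes\mu$. The likelihood ratio of either perturbed sample thus has second moment at most $(1+\pi^2/\beta)^{M/2}<2$. If $P_1,P_2$ are the perturbed laws of the data, then for every event $E$,
$$P_a(E)\le\sqrt{2P(E)},\qquad a=1,2.\tag{15}$$

With probability tending to one, the number $\tau$ of marked pairs lies in $[\sqrt{\beta M}/4,\sqrt{\beta M}]$. In Steps 4 and 5 we condition on such a value. The unmarked reference points are then an i.i.d. sample from $\mu$, independent of the replacements.

*Step 3: the difference of the estimates.* The two samples have the same $X$ values and the same $Y$ values. Their marginal entropy estimates therefore agree. Keep the factor $m$ in (1) fixed. Adding the replacements to the unmarked reference points decreases the joint score at a point $z$ by
$$\int_0^\infty\sum_{i=1}^{n'(s)}w_{n(s)+i}\;d\log v(s).\tag{16}$$
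Here $n(s)$ counts the unmarked reference points in $B(z,s)$ other than $z$, and $n'(s)$ counts the replacements there. Indeed, $s$ lies between the new and old $j$th neighbor distances exactly when $n(s)<j\le n(s)+n'(s)$.

Let $\Delta_a$ be $N^{-1}$ times the sum of (16) over the unmarked evaluation points, for sample $a$. Then
$$\hat I_1-\hat I_2=\Delta_1-\Delta_2+o_P(\Omega\tau/M).\tag{17}$$
The last term is zero in the split design. In the leave-one-out design it comes from the scores of the replacement points themselves, and is bounded as follows.

Given sample $a$, each pair is marked with conditional probability at most $2\pi/\beta$. The sum of all absolute joint scores is $O_P(M)$ under $P$ by (12), and hence under $P_a$ by (15). So the replacement points contribute $O_P(\pi/\beta)$ to the estimate. This is $o_P(\Omega\tau/M)$, because (14) with $N=M$ gives $\beta\Omega\to\infty$.

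*Step 4: an upper bound for $\Delta_2$.* The support of $\mu$ is covered by finitely many balls of diameter $1/10$ and positive measure. With probability tending to one, each contains more than $k$ unmarked reference points. Only $s\le1/10$ then contributes to (16), so we bound that part of the integral.

In sample 2, the density equals one within distance $1/5$ of each replacement. Condition on $z$ and the replacements. Whenever $s\le1/10$ and $n'(s)>0$, the count $n(s)$ is binomial with parameters $m_0\ge M/2$ and $v(s)$. We claim that
$$\mathbb E\sum_{i=1}^{n'}w_{n+i}\le
\begin{cases}Cn'\Omega/k,&m_0v(s)\le2k,\\ n'e^{-m_0v(s)/8},&m_0v(s)>2k.\end{cases}\tag{18}$$
The second case is Chernoff's bound for $P(n\le k)$. The first follows from (3) if $n'\ge\sqrt k$.

If $n'<\sqrt k$, only values $n\in[\delta k/2,k]$ contribute. On this range the binomial probabilities are unimodal and at most $C/\sqrt k$. Divide the range into blocks of $\lfloor\sqrt k\rfloor$ integers. Except for a bounded number of blocks, the maximum on a block is at most the average on the adjacent block toward the mode. The block maxima therefore sum to at most $C/\sqrt k$. Each shifted block has weight at most $\Omega/\sqrt k$, so $\mathbb Ew_{n+i}\le C\Omega/k$. This proves (18).

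The integral of $n'(s)$ over $z\sim\mu$ is $2\tau v(s)$. Integrating (18) over $z$ and against $d\log v(s)$ thus gives at most $C\Omega\tau/M$. By Markov's inequality, after increasing $C$,
$$P(\Delta_2\le C\Omega\tau/M)\ge0.9\quad\text{for large }l.\tag{19}$$

*Step 5: a lower bound for $\Delta_1$.* Let $n_q$ and $\tau_q$ count the unmarked reference points and the replacements in core $q$. Put $e=0$ in the split design and $e=1$ in the leave-one-out design. Define
$$\Gamma_q'=\sum_{1\le i\le\min(\tau_q,\sqrt k)}w_{n_q-e+i},\qquad0\le\Gamma_q'\le\Omega/\sqrt k.$$
If $z$ is in core $q$ and $2\varrho<s<(A-1)\varrho$, then $B(z,s)$ contains exactly the sample points of that core. The weights are nonnegative, so (16) is at least $\Gamma_q'\,d\log((A-1)/2)$.

Select half of the cores. We show that, with probability tending to one,
$$\sum_{q\text{ selected}}\Gamma_q'\ge c\,\Omega\tau/k.\tag{20}$$
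Counts of an i.i.d. sample in disjoint sets of total probability at most $1/2$ have joint probabilities bounded by a constant times those of independent Poisson counts with the same means. This follows by conditioning a Poisson sample on its size and using Stirling's formula. Applied to both families of counts, it reduces (20) to the case of independent Poisson $n_q,\tau_q$.

By (14) and $L\ge\beta M/k$, their means satisfy
$$\lambda(1-2\tau/M)=\lambda+o(\sqrt k),\qquad\tau/L=o(\sqrt k).$$
For $j\in[\lambda,\lambda+\sqrt k]$ and $1\le i\le\sqrt k$, Stirling's formula gives $P(n_q-e+i=j)\ge c/\sqrt k$. Hence $\mathbb Ew_{n_q-e+i}\ge c\Omega/k$. Also $\mathbb E\min(\tau_q,\lfloor\sqrt k\rfloor)\ge\tau/(2L)$ for large $l$.

The sum in (20) therefore has mean at least $c\Omega\tau/k$. Its variance is at most $\Omega/\sqrt k$ times its mean. Since $\tau/\sqrt k\to\infty$, Chebyshev's inequality proves (20).

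Next assign the value $\Gamma_q'$ to each unmarked evaluation point in a selected core $q$, and zero to all other evaluation points. We check that the average of these $N$ values is at least $c\Omega\tau/M$ with probability tending to one.

- In the leave-one-out design, $\Gamma_q'>0$ forces $n_q\ge\delta k/2$, so the claim follows from (20).
- In the split design, condition on reference samples satisfying (20). The values are i.i.d., lie in $[0,\Omega/\sqrt k]$, and have mean at least $c\Omega\tau/M$. Since $\Omega^2\le k$, (14) gives $N\ge M/k$ for large $l$. The variance of their average, divided by its squared mean, is then at most $CM/(N\tau\sqrt k)\le C\sqrt k/\tau\to0$.

Consequently,
$$P\Big(\Delta_1\ge c\log\frac{A-1}2\cdot\frac{\Omega\tau}M\Big)\to1.\tag{21}$$

*Step 6: conclusion.* The constants in (19) and (21) do not depend on $A$. Fix $A$ so that $c\log((A-1)/2)\ge C+2$. By (17), for large $l$,
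$$P\Big(\hat I_1-\hat I_2\ge\frac\Omega4\sqrt{\beta/M}\Big)\ge\frac23.$$
For any $a_M$, one of the two estimates therefore differs from $a_M$ by at least $(\Omega/8)\sqrt{\beta/M}$ with probability at least $1/3$. By (15),
$$P\Big(\sqrt N\,|\hat I-a_M|\ge\tfrac18\sqrt{\beta N\Omega^2/M}\Big)\ge\frac1{18}.$$
The threshold tends to infinity by (14), so the sequence is not tight. ∎

### 5.6. Proof of Theorem 3.4

For fixed $S$, we have $\xi(z,S)=d\log|z|+O(1)$ as $|z|\to\infty$. Conditioning on all observations except $Z_1$ shows that a finite variance forces the first condition in (4).

The pointwise statements (11) use only that condition. Hence $\bar\xi(z):=\mathbb E\,\xi(z,S)$ tends to $-\log f(z)$ at every good $z$. Projection onto the evaluation sample gives
$$N\operatorname{Var}\hat H(Z)\ge\operatorname{Var}\bar\xi(Z_1)=\tfrac12\,\mathbb E\big(\bar\xi(Z_1)-\bar\xi(Z_2)\big)^2.$$
By Fatou's lemma, $\log f(Z_1)-\log f(Z_2)$ is square integrable. By independence, so is $\log f(Z)$. ∎

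## 6. CONCLUSION

Under two logarithmic moment conditions, a kNN estimator of MI with weights satisfying (2) has the oracle variance and a normal limit about its mean whenever $N\Omega^2=O(M)$. For nonnegative weights, no weaker condition on the tuning gives this conclusion for all bounded densities. The sampling error of a suitably weighted estimator can thus be predicted without smoothness. Confidence intervals for $I$ itself additionally require $c_v>0$ and a bias of order $o(N^{-1/2})$.
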